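\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}

\title{A Short Proof of Consistency for\\ Sobolev Space Regularised Pre Density Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kozdoba, Perets and Mannor proved that maximum likelihood with a Sobolev penalty on the square root of the density is consistent in every dimension. We give a short, self-contained proof of their theorem. It uses the first order condition at the minimizer, the inequality $t+1/t\geq 2$, and the second moment of an average of independent vectors. The proof yields an explicit finite sample risk bound. A small variation shows that the estimator is consistent for every density, with no assumption on smoothness or support.
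\end{abstract}

\section{Introduction}
\label{sec:intro}

A classical way to estimate a density is to write it as a square, and to fit the square root by penalised maximum likelihood. Given samples $x_1,\ldots,x_N\in\RR^d$, the SOSREP estimator of \citet{kpm} minimizes
\begin{equation}
\label{eq:L}
L(f)=-\frac1N\sum_{i=1}^N\log f^2(x_i)+\norm{f}_a^2
\end{equation}
over a cone of functions that are positive at the samples. Here $\norm{\cdot}_a$ is a Sobolev norm in which the derivatives have weight $a>0$. The main theorem of that paper states that if the samples have a compactly supported density $v^2$, with $v$ in the Sobolev space, then for $a=1/N$ the minimizer converges to $v$ in $L_2$, in probability.

The original proof shows that a certain double sum of kernel values concentrates around $1$. The summands are heavy tailed, and most of the work goes into controlling their fluctuations. In this note we show that no concentration is needed. We bound the squared error by
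\[
\big(\norm{v}_a^2-1\big)+\big(\norm{w}_a^2-1\big),
\]
where $w$ is an average of $N$ independent random vectors whose mean lies in the unit ball. The first bracket is a constant times $a$, and the expectation of the second is at most the variance of an average. Markov's inequality then gives the theorem.

Section \ref{sec:literature} discusses earlier work, and Section \ref{sec:estimator} defines the estimator. The theorem is stated and proved in Section \ref{sec:consistency}. Section \ref{sec:general} extends it to arbitrary densities, and Section \ref{sec:conclusion} concludes.

\section{Literature and Related Work}
\label{sec:literature}

Roughness penalties on the root of a density go back to \citet{good}, and existence and uniqueness of the resulting estimators were established by \citet{montricher}. On the real line, \citet{klonias82,klonias84} proved consistency, with rates, in several norms. For the first derivative penalty on the line, \citet{eggermont} obtained $L_1$ results from a pointwise comparison with a kernel estimator, and also proved Hellinger bounds. We claim no novelty for rates or consistency in one dimension.

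The closest work is \citet{kpm}, which contains the only proof of the theorem in general dimension that we know. Its authors attribute the outline of their argument to \citet{klonias84}. They first bound the error by the norm of the gradient of $L/2$ at $v$, using strong convexity, and expand the square of this norm as a double sum. The diagonal is handled by a strong law of large numbers. The mean of the off-diagonal part is found by showing, from the Fourier form of the kernel, that the kernel is an approximate identity. The variance of that part is bounded by computing the $L_2$ norm of the kernel and treating three patterns of indices separately.

We keep two things from that argument. Our vector $w$ appears there, since their gradient is $v-w$. Also, our deterministic bound \eqref{eq:deterministic} is equivalent to their gradient bound, although we derive it from $t+1/t\geq2$ and the identity $\norm{u}_a=1$ for the minimizer $u$, which they also record. The main simplification is that the whole analysis of the double sum is replaced by the two estimates in \eqref{eq:moments}. No formula for the kernel is used, and no result of their paper is assumed.

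The tools themselves are standard. Bounding Hellinger distance through empirical averages of likelihood ratios is a familiar method in nonparametric maximum likelihood, see \citet{geer}. The second moment computation is the one commonly used to bound the Rademacher complexity of kernel classes, see \citet{bartlett}.

\section{The SOSREP Estimator}
\label{sec:estimator}

In this Section we recall the function space and the estimator, and prove the one estimate on the kernel that we need.

\subsection{The Space and Its Kernel}

Fix integers $d\geq1$ and $m>d/2$. For $a>0$ and $f:\RR^d\to\RR$, set
\[
|f|_m^2=\sum_{|\kappa|_1=m}\frac{m!}{\kappa!}\norm{D^\kappa f}_{L_2}^2,
\qquad
\norm{f}_a^2=\norm{f}_{L_2}^2+a|f|_m^2,
\]
where $\kappa$ ranges over multi-indices and $D^\kappa$ is the weak derivative. The functions of finite norm form a separable Hilbert space $\mcH^a$, with inner product $\inner{\cdot}{\cdot}_a$. As a set, $\mcH^a=\mcH^1$ is the Sobolev space of order $m$. We write $\lambda$ for Lebesgue measure, and put
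\[
c=\int_{\RR^d}\frac{dz}{1+\norm{2\pi z}^{2m}},
\]
which is finite because $2m>d$. The following is the usual Sobolev embedding.

\begin{lem}
\label{lem:kernel}
Every $f\in\mcH^a$ has a continuous version. For each $x\in\RR^d$ there is a unique $k_x\in\mcH^a$ such that $\inner{k_x}{f}_a=f(x)$ for all $f\in\mcH^a$, and
\[
\norm{k_x}_a^2\leq c\,a^{-d/(2m)}.
\]
\end{lem}

\begin{proof}
Let $\hat f$ be the Fourier transform of $f$. Plancherel's identity and the multinomial theorem give $\norm{f}_a^2=\int(1+a\norm{2\pi z}^{2m})|\hat f(z)|^2dz$. By Cauchy--Schwarz,
\[
\Big(\int|\hat f|\Big)^2\leq\norm{f}_a^2\int\frac{dz}{1+a\norm{2\pi z}^{2m}}=c\,a^{-d/(2m)}\norm{f}_a^2 .
\]
By Fourier inversion, $f$ has a continuous version with $|f(x)|\leq\int|\hat f|$. The Riesz representation theorem now gives $k_x$ and the bound on its norm.
\end{proof}

We always work with continuous versions. By uniqueness, $k_x(y)$ is the Single Derivative Order kernel of \citet{kpm}.

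\subsection{The Minimization Problem}

Given the samples, let
\[
V=\operatorname{span}\{k_{x_1},\ldots,k_{x_N}\},
\qquad
\mcC'=\{f\in V : f(x_i)>0\text{ for all } i\leq N\}.
\]
The estimator $u_N$ is the minimizer of \eqref{eq:L} in $\mcC'$. For completeness, Appendix \ref{sec:minimizer} checks that it exists, is unique, and is a measurable function of the samples.

\section{Consistency}
\label{sec:consistency}

Throughout, $v$ is the non-negative square root of the sampling density. This convention is implicit in \citet{kpm}, since $v$ and $-v$ define the same density. Their theorem is the last sentence of the following statement.

\begin{thm}
\label{thm:consistency}
Let $v\in\mcH^1$ be non-negative with $\norm{v}_{L_2}=1$, and suppose that $B=\{v>0\}$ has finite measure. Let $x_1,\ldots,x_N$ be independent with density $v^2$. Then for all $N\geq1$ and $a>0$,
\begin{equation}
\label{eq:risk}
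\EE\norm{u_N-v}_a^2\leq a|v|_m^2+\frac{c\,\lambda(B)}{N a^{d/(2m)}}.
\end{equation}
In particular, if $v$ has compact support and $a=1/N$, then $\norm{u_N-v}_{L_2}\to0$ in probability.
\end{thm}

Thus the mean squared error is $O(N^{-1+d/(2m)})$ for $a=1/N$. The choice $a=N^{-2m/(2m+d)}$ balances the two terms and gives $O(N^{-2m/(2m+d)})$.

\subsection{Overview Of The Proof}

The minimizer $u$ is a unit vector, and its inner product with $v$ is the sample mean of $v/u$. The sample mean of the reciprocal ratio $u/v$ is the inner product of $u$ with an explicit random vector $w$. These two inner products therefore add up to at least $2$. But $v$, and on average $w$, are barely longer than unit vectors, so $u$ must be close to both.

\subsection{Full Proof Details}

\begin{proof}[Proof of Theorem \ref{thm:consistency}]
Write $u=u_N$. Almost surely $v(x_i)>0$ for all $i$, so we may define
\[
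Z_i=\frac{k_{x_i}}{v(x_i)},\qquad w=\frac1N\sum_{i=1}^NZ_i .
\]

\emph{Step 1: The first order condition.} For every $h\in\mcH^a$,
\begin{equation}
\label{eq:stationary}
\inner{u}{h}_a=\frac1N\sum_{i=1}^N\frac{h(x_i)}{u(x_i)}.
\end{equation}
For $h\in V$ this says that $t\mapsto L(u+th)$ has derivative zero at $t=0$, which holds because $\mcC'$ is open in $V$. For $h\perp V$ both sides vanish, because $u\in V$ and $h(x_i)=\inner{k_{x_i}}{h}_a=0$. The general case follows by linearity. Taking $h=u$ gives $\norm{u}_a=1$.

\emph{Step 2: Reciprocal ratios.} By \eqref{eq:stationary} with $h=v$, and by the definition of $w$,
\[
\inner{u}{v+w}_a=\frac1N\sum_{i=1}^N\left(\frac{v(x_i)}{u(x_i)}+\frac{u(x_i)}{v(x_i)}\right)\geq2 .
\]
Consequently,
\begin{equation}
\label{eq:deterministic}
\begin{split}
\norm{u-v}_a^2&\leq\norm{u-v}_a^2+\norm{u-w}_a^2\\
&=2+\norm{v}_a^2+\norm{w}_a^2-2\inner{u}{v+w}_a\\
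&\leq\big(\norm{v}_a^2-1\big)+\big(\norm{w}_a^2-1\big).
\end{split}
\end{equation}

\emph{Step 3: Taking expectations.} Since $x_1$ has density $v^2$, for every $f\in\mcH^a$ we have
\begin{equation}
\label{eq:moments}
\begin{split}
\EE\norm{Z_1}_a^2&=\int_B\norm{k_x}_a^2\,dx\leq c\,a^{-d/(2m)}\lambda(B),\\
\EE\inner{Z_1}{f}_a&=\int_B fv\leq\norm{f}_{L_2}\leq\norm{f}_a .
\end{split}
\end{equation}
The first line shows that the mean $\EE Z_1\in\mcH^a$ exists, and the second that $\norm{\EE Z_1}_a\leq1$. By independence, $\EE\inner{Z_i}{Z_j}_a=\norm{\EE Z_1}_a^2$ for $i\neq j$. Hence
\begin{equation}
\label{eq:w}
\EE\norm{w}_a^2=\frac{N-1}{N}\norm{\EE Z_1}_a^2+\frac1N\EE\norm{Z_1}_a^2\leq1+\frac{c\,\lambda(B)}{Na^{d/(2m)}} .
\end{equation}
Since $\norm{v}_a^2-1=a|v|_m^2$, taking expectations in \eqref{eq:deterministic} gives \eqref{eq:risk}.

For $a=1/N$ the right side of \eqref{eq:risk} tends to $0$, because $d<2m$. As $\norm{\cdot}_{L_2}\leq\norm{\cdot}_a$, Markov's inequality gives the convergence in probability.
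\end{proof}

\section{Consistency for Arbitrary Densities}
\label{sec:general}

The proof of the theorem of \citet{kpm} is now complete. In this Section we note that both of its assumptions on the density can be removed, by comparing $u_N$ with a smooth approximation $g$ of $v$.

\begin{thm}
\label{thm:general}
Let $x_1,\ldots,x_N$ be independent with an arbitrary density $v^2$ on $\RR^d$, where $v\geq0$. For every non-negative $g\in\mcH^1$ such that $A=\{g>0\}$ has finite measure,
\begin{equation}
\label{eq:oracle}
\EE\norm{u_N-g}_a^2\leq3\norm{g-v}_{L_2}^2+a|g|_m^2+\frac{c\,\lambda(A)}{Na^{d/(2m)}} .
\end{equation}
Moreover, if $a=a(N)\to0$ and $Na^{d/(2m)}\to\infty$, then $\EE\norm{u_N-v}_{L_2}^2\to0$.
\end{thm}

\begin{proof}
Write $u=u_N$, and now let $w$ be the average of $Z_i=\mathbf{1}_A(x_i)k_{x_i}/v(x_i)$. Then \eqref{eq:moments} and \eqref{eq:w} hold with $A\cap\{v>0\}$ in place of $B$. By \eqref{eq:stationary} and the inequality of arithmetic and geometric means,
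\[
\inner{u}{g+w}_a=\frac1N\sum_{i:\,x_i\in A}\left(\frac{g(x_i)}{u(x_i)}+\frac{u(x_i)}{v(x_i)}\right)\geq\frac2N\sum_{i=1}^N\sqrt{\frac{g(x_i)}{v(x_i)}} .
\]
The right side has expectation $2\int g^{1/2}v^{3/2}$. The first two lines of \eqref{eq:deterministic}, with $g$ in place of $v$, together with $\int v^2=1$, therefore give
\[
\EE\norm{u-g}_a^2\leq\int\big(g^2+3v^2-4g^{1/2}v^{3/2}\big)+a|g|_m^2+\frac{c\,\lambda(A)}{Na^{d/(2m)}} .
\]
With $s=\sqrt g$ and $t=\sqrt v$, the integrand equals
\[
(s-t)^2(s^2+2st+3t^2)\leq3(s-t)^2(s+t)^2=3(g-v)^2 .
\]
This proves \eqref{eq:oracle}.

For the last claim, use $\norm{u-v}_{L_2}^2\leq2\norm{u-g}_a^2+2\norm{g-v}_{L_2}^2$ to get
\[
\limsup_{N\to\infty}\EE\norm{u_N-v}_{L_2}^2\leq8\norm{g-v}_{L_2}^2 .
\]
Truncating and mollifying $v$ gives non-negative, smooth, compactly supported functions $g$ for which the right side is arbitrarily small.
\end{proof}

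In particular, this covers a density whose only square roots in $\mcH^1$ change sign. The estimator then still converges to the non-negative root.

\section{Conclusion}
\label{sec:conclusion}

We have derived the consistency of SOSREP from one deterministic inequality and one expectation. The argument uses three properties of the norm: it dominates the $L_2$ norm, $\norm{v}_a\to1$ as $a\to0$, and point evaluations have squared norm $o(N)$, uniformly in the point. It therefore applies to any family of reproducing kernel norms with these properties. Like the original theorem, it concerns the exact kernel and a deterministic choice of $a$. Sampled kernels and data driven choices of $a$ would need further analysis.

\begin{thebibliography}{9}

\bibitem[Bartlett and Mendelson(2002)]{bartlett}
P.~L. Bartlett and S.~Mendelson.
Rademacher and Gaussian complexities: risk bounds and structural results.
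\emph{Journal of Machine Learning Research}, 3:463--482, 2002.

\bibitem[de~Montricher et~al.(1975)]{montricher}
G.~F. de~Montricher, R.~A. Tapia, and J.~R. Thompson.
Nonparametric maximum likelihood estimation of probability densities by penalty function methods.
\emph{Annals of Statistics}, 3(6):1329--1348, 1975.

\bibitem[Eggermont and LaRiccia(1999)]{eggermont}
P.~P.~B. Eggermont and V.~N. LaRiccia.
Optimal convergence rates for Good's nonparametric maximum likelihood density estimator.
\emph{Annals of Statistics}, 27(5):1600--1615, 1999.

\bibitem[Good and Gaskins(1971)]{good}
I.~J. Good and R.~A. Gaskins.
Nonparametric roughness penalties for probability densities.
\emph{Biometrika}, 58(2):255--277, 1971.

\bibitem[Klonias(1982)]{klonias82}
V.~K. Klonias.
Consistency of two nonparametric maximum penalized likelihood estimators of the probability density function.
\emph{Annals of Statistics}, 10(3):811--824, 1982.

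\bibitem[Klonias(1984)]{klonias84}
V.~K. Klonias.
On a class of nonparametric density and regression estimators.
\emph{Annals of Statistics}, 12(4):1263--1284, 1984.

\bibitem[Kozdoba et~al.(2023)]{kpm}
M.~Kozdoba, B.~Perets, and S.~Mannor.
Sobolev space regularised pre density models.
arXiv:2307.13763, 2023.

\bibitem[van~de Geer(1993)]{geer}
S.~van~de Geer.
Hellinger-consistency of certain nonparametric maximum likelihood estimators.
\emph{Annals of Statistics}, 21(1):14--44, 1993.

\end{thebibliography}

\appendix

\section{Basic Minimizer Properties}
\label{sec:minimizer}

The statement of the consistency theorem presupposes that $u_N$ is a well defined random function. We verify this here, for fixed $N$ and $a$.

\emph{Existence and uniqueness.} Orthogonal projection onto $V$ preserves values at the samples, so $\mcC'$ contains the projection of $e^{-\norm{x}^2}$ and is not empty. By Lemma \ref{lem:kernel},
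\[
L(f)\geq\norm{f}_a^2-\log\big(c\,a^{-d/(2m)}\norm{f}_a^2\big),
\]
so the sublevel sets of $L$ in $\mcC'$ are bounded. On a bounded subset of $\mcC'$, we have $L(f)\to\infty$ as $\min_if(x_i)\to0$. Since $V$ is finite dimensional, the sublevel sets are compact, and a minimizer exists. It is unique because $L$ is strictly convex on the convex set $\mcC'$.

\emph{Measurability.} The norm is translation invariant, so $k_x=k_0(\cdot-x)$, and $x\mapsto k_x$ is continuous into $\mcH^a$. Hence the $Z_i$ are measurable. Next, let $u$ and $u'$ be the minimizers for samples $(x_i)$ and $(x_i')$, and let $(x_i)\to(x_i')$. Eventually $u'(x_i)>0$ for all $i$. The derivation of \eqref{eq:deterministic} used only that $v\in\mcH^a$ is positive at the samples, so it applies with $u'$ in place of $v$ and gives
\[
\norm{u-u'}_a^2\leq\norm{\frac1N\sum_{i=1}^N\frac{k_{x_i}}{u'(x_i)}}_a^2-1 .
\]
The average on the right tends to $\frac1N\sum_ik_{x_i'}/u'(x_i')$, which by \eqref{eq:stationary} is the unit vector $u'$. Thus $u\to u'$, and $u_N$ is a continuous function of the samples.

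\end{document}
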